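# A SHORT PROOF OF THE ERROR VARIANCE BOUND FOR RECURSIVE COMPRESSED SENSING WITH A GAUSSIAN MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive compressed sensing estimates a sparse stream by solving LASSO in each sliding window, refitting by least squares, and averaging. We give an elementary proof of the error variance bound of Freris, Öçal and Vetterli. The sampling matrix is $m\times n$ Gaussian with $Ck\log n\le m\le n-4\sqrt n$. The windows are identically distributed, each with $k$ nonzero entries above the noise threshold, and the Gaussian noise is uncorrelated across windows. Expectations include the matrix, and the term that accounts for failed support detection is conditioned on failure. Two examples show that the bound is false if either convention is dropped. The proof needs no estimate of extreme singular values and imports no support recovery theorem.

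## FIELD

**[0001]** This note concerns the recovery of a sparse data stream from noisy compressed measurements. Its subject is the mean squared error left after debiasing and averaging over overlapping windows.

## BACKGROUND

**[0002]** A signal with few nonzero coefficients can be recovered from far fewer linear measurements than its length. Freris, Öçal and Vetterli [1, 2] apply this principle to a stream, one window at a time. The main theorem of [1], in its ¶140, bounds the error in one entry by two terms. One covers correct support detection in all windows containing the entry, and the other covers failure.

**[0003]** The argument in [1] combines the support recovery theorem of Candès and Plan [3], concentration of Gaussian singular values, and a lemma comparing LASSO with its refit. It is incomplete on the failure event. In ¶153, a singular value bound for $k$ fixed columns is applied to the columns selected by LASSO, which depend on the data and may number as many as $m$. In ¶154, the triangle inequality is used for squared norms. Related bounds for the refit, such as those of Belloni and Chernozhukov [4], hold with high probability under sparse eigenvalue conditions. Here an expectation over the exceptional event is needed.

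## SUMMARY

**[0004]** We prove the bound, with smaller terms, for a Gaussian matrix and identically distributed windows; the precise assumptions are (H1)–(H3) below. The failure event is handled by one observation: rotating the matrix towards an independent copy does not change the expected optimal value of LASSO. The second-order term in the angle controls the refit, whichever columns are selected. Apart from this, the proof uses the $\chi^2$ distribution, the LASSO optimality conditions and uniqueness of the solution. None of the three results listed in [0003] is used.

**[0005]** The split into success and failure, followed by Jensen's inequality, comes from [1]. Lemma 1 uses the witness construction of Fuchs [5] and Wainwright [6]; see also Dossal et al. [7]. Lemma 2 is a one-sided form of Stein's formula. Stein's formula in the design matrix and rotation of a Gaussian design were applied to LASSO by Bellec and Zhang [8, 9]. Here we expand only the optimal value, so the LASSO solution never has to be differentiated.

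## DETAILED DESCRIPTION

**[0006]** The columns of $A$ are $a_j$, and $A_J$ is the submatrix with columns in $J$. We put $G_J=A_J^TA_J$ and $A_J^+=G_J^{-1}A_J^T$, and $Q_J$ is the projection onto the orthogonal complement of the range of $A_J$. Vectors indexed by $J$ are padded with zeros when convenient. The norm $\|\cdot\|$ is Euclidean, and $E[X;F]=E[X1_F]$.

**[0007]** The $l$th window is $x^{(l)}=(x_l,\dots,x_{l+n-1})$, with positions numbered from $0$. It is measured as $y^{(l)}=A^{(l)}x^{(l)}+w^{(l)}$, where $A^{(l)}$ is $A$ with its columns shifted cyclically $l$ places to the left. The LASSO estimate is
$$\hat x^{(l)}=\arg\min_u\ \|y^{(l)}-A^{(l)}u\|^2+\lambda\|u\|_1,\qquad \lambda=2\theta,\quad\theta=2\sigma\sqrt{2\log n}.$$
The refit $\tilde x^{(l)}$ is the least squares estimate on the support of $\hat x^{(l)}$.

Fix $i\ge n-1$. Sums and intersections over $l$ run over $i-n<l\le i$. As in [1, ¶¶138, 150, 155], set
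$$\bar x_i=\frac1n\sum_l\tilde x^{(l)}_{i-l},\qquad \mathcal A_l=\{\operatorname{supp}\hat x^{(l)}=\operatorname{supp}x^{(l)}\},\qquad \mathcal A=\bigcap_l\mathcal A_l .$$

**[0008]** The matrix, the stream and the noise process are independent. We assume the following, where $k\ge1$ and $C$ is a sufficiently large absolute constant, which we do not optimize.

- **(H1)** The entries of $A$ are independent $N(0,1/m)$, and $Ck\log n\le m\le n-4\sqrt n$.
- **(H2)** The windows have a common distribution. Each has $k$ nonzero entries, all of magnitude greater than $8\sigma\sqrt{2\log n}=4\theta$.
- **(H3)** Each $w^{(l)}$ is $N(0,\sigma^2I_m)$. For $l\ne l'$, the vectors $w^{(l)},w^{(l')}$ are uncorrelated, either given $\mathcal A_l\cap\mathcal A_{l'}$ (as in [1]) or unconditionally.

**[0009]** Write $\gamma=1-\sqrt{k/m}$ and
$$Y_l=\frac{\lambda\,(\|\tilde x^{(l)}\|_1-\|\hat x^{(l)}\|_1)}{2\gamma}+\|\hat x^{(l)}-x^{(l)}\|^2 .$$
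The assertions to be proved are
$$E(\bar x_i-x_i)^2\le P(\mathcal A)\frac{\sigma^2}{n\gamma}+\frac{P(\mathcal A^c)}n\sum_lE[Y_l\mid\mathcal A^c],\tag{1}$$
$$P(\mathcal A)\ge1-2\Big(\frac1{\sqrt{2\pi\log n}}+\frac kn\Big)-\frac c{n^{2\log2-1}},\tag{2}$$
where $c\ge0$ is a constant.

**[0010]** The statement in [1] leaves several points implicit. We read them as follows.

- The printed first term lacks the factor $1/n$ that appears in the derivation (¶150). We prove the stronger form.
- The printed expectation of $Y_l$ shows no conditioning, although it arises from the case $\mathcal A^c$. Without conditioning the bound is false, by Proposition 1(a).
- The matrix is Gaussian, as in ¶63 and ¶142, and we average over it. For general fixed incoherent matrices the bound is false, by Proposition 1(b).
- We take "$m\ll n$" to imply $m\le n-4\sqrt n$, and we take all windows to follow the same generic sparse model. We claim nothing for amplitude laws that vary between windows, or conditionally on an individual stream.

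Uniform supports, random signs and the condition $m\gtrsim\log^3n$, all assumed in [1], are not needed.

**[0011]** We use two standard facts. First, with probability one, a Gaussian matrix has the following property [10, §2.2]. For every $y$ the LASSO solution $\hat x$ is unique, and the columns with $|\langle a_j,y-A\hat x\rangle|=\theta$ are linearly independent. The solution is characterized by
$$\langle a_j,y-A\hat x\rangle=\theta\operatorname{sgn}\hat x_j\ \text{ if }\hat x_j\ne0,\qquad|\langle a_j,y-A\hat x\rangle|\le\theta\ \text{ otherwise}.\tag{3}$$

Second, $(G_J^{-1})_{jj}=\|Q_{J\setminus j}a_j\|^{-2}$ has the law of $m/\chi^2_{m-|J|+1}$. By rotation invariance, so does $u^TG_J^{-1}u$ for any fixed unit vector $u$. For $|J|\le k$ and $C$ large, the moments and the Chernoff bound of the $\chi^2$ law give:
$$\frac{\|w\|^2}{m\sigma^2}\ \text{ and }\ u^TG_J^{-1}u\ \text{ each have }L^8\text{ norm }O(1)\text{ and exceed }1.01\text{ with probability at most }n^{-20}.\tag{4}$$
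Until the end of [0016], implied constants are absolute and independent of $C$. By (H1), taking $C$ large forces $n$ to be large.

**[0012]** We begin with one window. Drop the superscript and fix $x$, with support $S$ and sign vector $s$. Put
$$I=\operatorname{supp}\hat x,\qquad h=\hat x-x,\qquad F=\{\operatorname{sgn}\hat x\ne s\}.$$

For $J\subseteq S$, minimize $\|w-Au\|^2+2\theta\langle s,u\rangle$ over $u$ supported on $J$. The residual $w-Au$ at the minimum is $r_J=Q_Jw+\theta A_JG_J^{-1}s_J$. Hence
$$A_J^Tr_J=\theta s_J,\qquad\|r_J\|^2\le\|w\|^2+\theta^2s_J^TG_J^{-1}s_J.\tag{5}$$
Let $h^\circ$ be the minimizer for $J=S$. By (3), outside $F$ we have $(I,h)=(S,h^\circ)$.

**[0013] Lemma 1 (Support detection).** *Under (H1), for Gaussian noise as in (H3) and any fixed $x$ as in (H2),*
$$P(F)\le3n^{-2.8},\qquad P(F\cap\{I=S\})\le3n^{-14}.$$

*Proof.* For every column $j$, let $z_j=\langle a_j,r_{S\setminus j}\rangle$. Suppose $j\in S$. The vector $r_{S\setminus j}-r_S$ equals $h_j^\circ a_j$ plus a combination of the columns in $S\setminus j$, and by (5) it is orthogonal to those columns. It therefore equals $h^\circ_jQ_{S\setminus j}a_j$. Taking the inner product with $a_j$ gives
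$$h_j^\circ=(G_S^{-1})_{jj}\,(z_j-\theta s_j).$$

By (4) and (5), outside an event of probability at most $n^{-18}$, all the diagonal entries of $G_S^{-1}$ are at most $1.01$ and all the $\|r_{S\setminus j}\|^2$ are at most $1.05\,m\sigma^2$. Moreover $a_j$ is independent of $r_{S\setminus j}$. So outside a further event of probability at most
$$2n\exp\!\big(-t^2\theta^2/(2.1\sigma^2)\big)\le2n^{1-3.8t^2},$$
we have $\max_j|z_j|\le t\theta$.

For $t=2$ this gives $\|h^\circ\|_\infty<4\theta$. Then $x+h^\circ$ has sign vector $s$ and is the unique solution of LASSO restricted to $S$, which excludes $F\cap\{I=S\}$. For $t=1$ the same vector satisfies all of (3), which excludes $F$. ∎

**[0014]** Let $r=w-Ah$ be the LASSO residual, and let $\delta=A_I^+r=\tilde x-\hat x$. Define
$$D=\|r\|^2\operatorname{tr}G_I^{-1}-2\langle\delta,h\rangle-(m-|I|)\|h\|^2-m\langle r,Ah\rangle.$$
Define $r^\circ=r_S$, $\delta^\circ=A_S^+r^\circ$ and $D^\circ$ in the same way, with $(S,h^\circ)$ in place of $(I,h)$.

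**Lemma 2 (Rotation).** *In the setting of Lemma 1, $D$ and $D^\circ$ are integrable and $ED\le0=ED^\circ$.*

*Proof.* The optimal value of LASSO is
$$\Phi(A)=\min_u\ \|w-Au\|^2+2\theta\|x+u\|_1,$$
attained at $u=h$. Comparison with $u=0$ shows that $\Phi(A)$, $r$ and $h$ have moments of all orders. Let $B$ be an independent copy of $A$, and put $A_t=A\cos t+B\sin t$. Since $A_t$ has the law of $A$, the variable
$$R_t=t^{-2}\big(\Phi(A_t)-\Phi(A)+2\langle r,Bh\rangle\sin t\big)$$
has mean zero. Trying $u=h$ in $\Phi(A_t)$ gives the integrable upper bound
$$R_t\le|\langle r,Ah\rangle|+(\|Ah\|+\|Bh\|)^2\qquad(0<t\le1).$$

Now try $u=h+tv$, with $v$ supported on $I$. For small $t$, the penalty changes by $2t\langle r,Av\rangle$, by (3). The residual becomes
$$r-t(Av+Bh)+t^2\big(\tfrac12Ah-Bv\big)+O(t^3).$$
The first-order terms in $t^2R_t$ cancel, leaving
$$\limsup_{t\to0}R_t\le Z:=\min_v\big\{\|Av+Bh\|^2+\langle r,Ah\rangle-2\langle r,Bv\rangle\big\}.\tag{6}$$
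By Fatou's lemma, $EZ\ge0$. The choice $v=0$ bounds $Z$ above by an integrable variable, so $Z$ is integrable.

Completing the square gives
$$Z=\|Bh\|^2+\langle r,Ah\rangle-g^TG_I^{-1}g,\qquad g=B_I^Tr-A_I^TBh.$$
Averaging over $B$ alone, we have $E_B\|Bh\|^2=\|h\|^2$ and
$$m\,E_B[gg^T]=\|r\|^2\,\mathrm{Id}+\|h\|^2G_I-h_Ir^TA_I-A_I^Tr\,h_I^T.$$
Hence $mE_BZ=-D$, and so $ED\le0$.

For $D^\circ$, use the optimal value of the problem defining $h^\circ$:
$$\Phi^\circ(A)=\|w\|^2-(A_S^Tw-\theta s_S)^TG_S^{-1}(A_S^Tw-\theta s_S).$$
Almost surely $[A_S\ B_S]$ has full column rank, so $\varphi(t)=\Phi^\circ(A_t)$ and the corresponding minimizer are smooth in $t$. The expansion leading to (6) is then an equality, and it gives $mE_B\varphi''(0)=-2D^\circ$.

The pair $(A_t,dA_t/dt)$ has the law of $(A,B)$, so the laws of $\varphi'(t)$ and $\varphi''(t)$ do not depend on $t$. Both are integrable by (4), being polynomials in Gaussian variables and the inverse Gram matrix, of degree at most three in the latter. Therefore $E\varphi''(0)=E[\varphi'(1)-\varphi'(0)]=0$. ∎

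**[0015] Lemma 3 (Error on failure).** *In the setting of Lemma 1,*
$$E\big[\|\tilde x-x\|^2;I\ne S\big]\le n\,E\big[\|h\|^2;I\ne S\big]+O(\sigma^2n^{-0.1}).$$

*Proof.* We have $\|\delta\|^2\le\|r\|^2\operatorname{tr}G_I^{-1}$ and $\langle r,Ah\rangle=\langle r,w-r\rangle\le\|w\|^2/4$. Thus
$$\|\delta-h\|^2\le D+\tfrac m4\|w\|^2+(m+1)\|h\|^2.$$
Write $\tilde x-x=(\delta-h)+2h$ and take $\varepsilon=2/\sqrt{m+1}\le1$. Since $(\sqrt{m+1}+2)^2\le n$ by (H1),
$$\|\tilde x-x\|^2\le(1+\varepsilon)\|\delta-h\|^2+4(1+\varepsilon^{-1})\|h\|^2\le(1+\varepsilon)\big(D+\tfrac m4\|w\|^2\big)+n\|h\|^2.\tag{7}$$

Because $D=D^\circ$ outside $F$, Lemma 2 gives
$$E[D;F]\le E[D^\circ;F].$$
The variable $D^\circ$ involves only the true support. With $T=\operatorname{tr}G_S^{-1}$, we have $-2\langle\delta^\circ,h^\circ\rangle\le T\|r^\circ\|^2+\|h^\circ\|^2$, and therefore
$$D^\circ+\tfrac m4\|w\|^2\le2(T+m)\big(\|r^\circ\|^2+\|w\|^2\big).$$
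By (4) and (5), the right side has $L^4$ norm $O(m^2\sigma^2)$. By Hölder's inequality and Lemma 1, its integral over $F$ is $O(m^2\sigma^2n^{-2.1})$. Integrating (7) over $F$ yields
$$E\big[\|\tilde x-x\|^2;F\big]\le nE\big[\|h\|^2;F\big]+O(\sigma^2n^{-0.1}).$$

The event $F$ is the disjoint union of $\{I\ne S\}$ and $F\cap\{I=S\}$. On the latter, (3) gives $\|h\|\le\sqrt T\|w\|+\theta\sqrt k\,T$, and this bound has $L^4$ norm $O(\sigma n^{3/2})$. By Cauchy–Schwarz and Lemma 1, that event contributes only $O(\sigma^2n^{-4})$ to $E[\|h\|^2;F]$. ∎

**[0016] Theorem (Error variance).** *Assume (H1)–(H3), with the matrix, stream and noise independent. For every $i\ge n-1$, we have $P(\mathcal A^c)\le3n^{-1.8}$ and*
$$E(\bar x_i-x_i)^2\le\frac{\sigma^2}n\,O\Big(\frac kn+n^{-0.1}\Big)+\frac1n\sum_lE\big[\|\hat x^{(l)}-x^{(l)}\|^2;\mathcal A_l^c\big].\tag{8}$$
*In particular, (1) holds, and (2) holds with $c=0$.*

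*Proof.* Lemma 1 and a union bound give $P(\mathcal A^c)\le3n^{-1.8}\le2k/n$, which implies (2).

Let $e_l=\tilde x^{(l)}_{i-l}-x_i$, and let $\xi_l$ be the corresponding error of least squares on the true support. Then $e_l=\xi_l$ on $\mathcal A_l$. Applying Jensen's inequality on $\mathcal A^c$,
$$(\bar x_i-x_i)^2\le\Big(\frac1n\sum_l\xi_l\Big)^2+\frac1n\sum_l\xi_l^2\,1_{\mathcal A^c}+\frac1n\sum_le_l^2\,1_{\mathcal A_l^c}.\tag{9}$$
The triples $(A^{(l)},x^{(l)},w^{(l)})$ have a common law, and $i-l$ visits each position once. Consequently
$$\sum_lE\xi_l^2=\sigma^2ET=O(k\sigma^2),\qquad\sum_lE[e_l^2;\mathcal A_l^c]=E\big[\|\tilde x^{(0)}-x^{(0)}\|^2;\mathcal A_0^c\big].\tag{10}$$

*First term of (9).* For $l\ne l'$, let $X$ and $X'$ be the components of $w^{(l)}/\sigma$ and $w^{(l')}/\sigma$ along two fixed unit vectors. They are standard normal. By (H3), they are uncorrelated given an event $H$ with $q=P(H^c)\le6n^{-2.8}$. Hence
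$$|EXX'|=\Big|E[XX';H^c]+\frac{E[X;H^c]\,E[X';H^c]}{1-q}\Big|\le\sqrt{3q}+\frac q{1-q}\le\frac1n.$$
Now $\xi_l=\langle b_l,w^{(l)}\rangle$, where $b_l$ depends only on $A$ and the stream. Thus
$$E\Big(\sum_l\xi_l\Big)^2\le\sigma^2E\Big[\sum_l\|b_l\|^2+\frac1n\Big(\sum_l\|b_l\|\Big)^2\Big]\le2\sum_lE\xi_l^2.$$
By (10), the first term has mean $O(k\sigma^2/n^2)$.

*Second term.* Each $\|b_l\|^2$ is zero or a diagonal entry of the inverse Gram matrix of the true support. By (4), $\xi_l^2$ has $L^4$ norm $O(\sigma^2)$. Hölder's inequality bounds the mean of the second term by $O(\sigma^2n^{-1.35})$.

*Third term.* Average Lemma 3 over $x$ and use (10). The mean of the third term is at most the last term of (8) plus $O(\sigma^2n^{-1.1})$. This proves (8).

For $C$ large, the factor $O(k/n+n^{-0.1})$ is at most $1/2\le P(\mathcal A)/\gamma$. Also $\|\tilde x^{(l)}\|_1\ge\|\hat x^{(l)}\|_1$, since otherwise the refit would have a smaller LASSO objective than $\hat x^{(l)}$. So $Y_l\ge\|\hat x^{(l)}-x^{(l)}\|^2$. As $\mathcal A_l^c\subseteq\mathcal A^c$, (8) implies (1). ∎

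## COUNTEREXAMPLES

**[0017]** The following proposition justifies two of the readings in [0010]. It plays no part in the proof above.

**Proposition 1.** *Inequality (1) can fail, even without the factor $1/n$ in its first term, after either of these changes.*

*(a) Assumptions (H1)–(H3) are kept, but $E[Y_l\mid\mathcal A^c]$ is replaced by $EY_l$.*

*(b) The Gaussian matrix is replaced by a fixed matrix with column norms arbitrarily close to $1$, mutual coherence at most $c_1/\log n$, and $k\le c_2n/(\|A\|^2\log n)$. Here $c_1,c_2>0$ are any prescribed constants.*

*Proof.* Take $k=1$ and independent noise vectors. Let the stream be $n$-periodic with first window $Mz$, where $M>4\theta$ and $z$ is a uniformly random signed coordinate vector. After undoing the cyclic shifts, every window observes $MAz+w^{(l)}$.

(a) Let $z^*$ minimize $\|u\|_1$ subject to $Au=Az$. It is almost surely unique, because the columns active at a dual solution are independent by [0011]. Put $\beta=E\|z^*-z\|^2\le4$. We have $\beta>0$, since a sufficiently short column can be represented more cheaply by the other columns.

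Let $M\to\infty$. Comparing the LASSO objective with its value at $Mz^*$ shows that $\hat x^{(l)}/M\to z^*$. For fixed $A$, (3) shows that $\tilde x^{(l)}-\hat x^{(l)}$ takes finitely many values, so $\tilde x^{(l)}/M\to z^*$ as well. By symmetry and Fatou's lemma,
$$\liminf M^{-2}E(\bar x_i-x_i)^2\ge\beta/n.$$
Dominated convergence gives $M^{-2}E\|h\|^2\to\beta$, and Lemma 3 then gives $E\|\tilde x^{(l)}\|_1=O(M)$. Thus $M^{-2}EY_l\to\beta$. The modified right side of (1), divided by $M^2$, has upper limit at most $3n^{-1.8}\beta<\beta/n$.

(b) Fix $M$ and a large $n$. Put $m=\lfloor n/2\rfloor$, $d=2\lceil\log^2n\rceil$ and $\kappa=\sqrt{d/(d-1)}$. Choose $s\in\{\pm1\}^d$ with $\mathbf 1^Ts=0$, and set
$$A=\begin{pmatrix}U&0\\0&A'\end{pmatrix},\qquad U=\kappa\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^T}d\Big)+\eta\,(\mathbf 1-s)\mathbf 1^T.$$
Here $A'$ is fixed, with unit columns in general position, bounded norm and coherence $O(\sqrt{\log n/n})$. A typical Gaussian matrix with normalized columns will do. As $\eta\downarrow0$, the columns of $U$ tend to unit vectors with pairwise inner products $-1/(d-1)$. So the conditions in (b) hold for small $\eta$. Constants below may depend on everything except $\eta$.

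Put $\rho=\theta(\mathbf 1+s)/\kappa$. Direct calculation gives
$$U^T\rho=\theta s,\qquad\mathbf 1^TU=\eta d\,\mathbf 1^T,\qquad\det U=\kappa^{d-1}d\eta,\qquad\mathbf 1^TU^{-1}\rho=\frac\theta{\kappa\eta}.$$
Both estimators split over the two blocks. With probability $1-d/n$ the first block carries no signal, and its $n$ refits are then independent and symmetric.

Suppose that, in this case, the noise in the first block is $\rho+Ub$ with $0<s_jb_j<1$ for all $j$. Then LASSO returns $b$ by (3), and the refit is $b+U^{-1}\rho$, of norm $\Omega(1/\eta)$. These noise vectors form a bounded set of volume $\det U$, so they have probability $\Omega(\eta)$. Hence $E(\bar x_i-x_i)^2=\Omega(1/\eta)$ for some $i\ge n-1$.

It remains to show that $EY_l=o(1/\eta)$. The moments of $h$ and $r$ are bounded uniformly in $\eta$, and $\|\delta\|\le\|A_I^+\|\|r\|$. We have $\|A_I^+\|=O(1)$ unless $I$ contains the whole first block, in which case $\|A_I^+\|=O(1/\eta)$. In that case (3) leaves only $2^d$ possible residuals in the block. Since $\mathbf 1^TU=\eta d\,\mathbf 1^T$, the sum of the first $d$ noise coordinates then lies within $\eta d\|h\|_1$ of one of $2^d$ deterministic numbers. The probability of this tends to zero. Cauchy–Schwarz gives $E\|\delta\|=o(1/\eta)$, and so $EY_l=o(1/\eta)$. As $Y_l\ge0$, the right side of (1) is $o(1/\eta)$. ∎
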